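\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\title{Online Fair Division: A Tight $2/3$-MMS Guarantee for\\ Many Stochastically Arriving Agents of Known Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible items among $n$ agents who arrive one at a time, each having one of $k$ known additive valuations. For i.i.d.\ arrivals, Kulkarni, Mehta and Shahkar showed that with high probability every agent can be given almost half of her maximin share (MMS), provided the smallest type probability $\pmin$ is polynomially larger than $k/\sqrt n$. We raise the ratio to $2/3$ under weaker assumptions, and show that in general it cannot be raised further.
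\begin{itemize}
\item \textbf{Adversarial arrivals with frequent types:} A deterministic algorithm gives all agents $2/3$ of their MMS on every sequence in which each type occurs at least $250k^3$ times.
\item \textbf{Stochastic arrivals:} If $\pmin\ge 500k^3/n$, the same algorithm fails with probability at most $ke^{-n\pmin/8}$, without knowing the distribution. With no assumption on $\pmin$, we obtain the ratio $2/3$ with failure probability $O(k^5\log^2 n/n)$ for a known distribution and $O(k^2n^{-1/6}\log n)$ for an unknown one.
\end{itemize}
For every even $n$ there is an instance with six equally likely types on which any ratio above $2/3$ is missed with probability at least $1/6$. Thus, for each fixed $k\ge6$, the best ratio that can be guaranteed with probability tending to one is exactly $2/3$.
\end{abstract}

\section{Introduction}

A relief center or a computing cluster has to answer each request from a fixed stock before it sees the later requests. Even so, one would like every recipient, including the last, to get a fair share. For indivisible items the usual benchmark is the \emph{maximin share} (MMS) of Budish~\cite{Bud11}: the largest value $x$ such that the agent can split the whole stock into $n$ bundles, each worth at least $x$ to her.

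Kulkarni, Mehta and Shahkar~\cite{KMS25} formalized this problem as \textsc{OnlineKTypeFD}. The allocator knows the items, the number $n$ of agents and a list of $k$ additive valuations, called types. Each agent announces her type on arrival and leaves with a bundle. If an adversary picks the types, the achievable fraction of the MMS tends to zero with $k$. The main result of~\cite{KMS25} is that this loss disappears when the types are i.i.d.\ and none of them is too rare: with high probability, all agents can be given $\frac12-o(1)$ of their MMS.

Offline, the achievable fraction is now known to tend to $1$ as $n$ grows~\cite{FG26,LLT26}. Under i.i.d.\ arrivals the type counts are predictable up to lower-order terms, so one might expect the same online. The next example shows otherwise.

\begin{example}\label{ex:barrier}
Let $n$ be even, and take $2n$ items in four classes of size $n/2$. For each of the six pairs of classes there is a type that values the items of these two classes at $1/3$ and all other items at $2/3$. Every type has MMS $1$. Let the six types be equally likely, and fix a target $\alpha>2/3$.

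No single item meets the target. So if the first $n-1$ agents are satisfied, at most two items remain. They lie in the union of some two classes, and the corresponding type values them at no more than $2/3$ in total. Whatever has happened so far, the last agent has this type with probability $1/6$. \qed
\end{example}

\begin{center}
\fbox{\parbox{0.9\textwidth}{\centering Q. Under stochastic arrivals, what is the largest fraction of the MMS that can be given to all agents with probability tending to one?}}
\end{center}

\paragraph{Our Contributions.}
We show that the bound of Example~\ref{ex:barrier} is attained whenever $n$ is larger than a fixed polynomial in $k$.

Our main algorithm does not use the randomness of the arrivals. It is deterministic, and it gives every agent $2/3$ of her MMS under any arrival order, provided each type occurs at least $250k^3$ times (Theorem~\ref{thm:adv}). This threshold does not depend on $n$ or on the number of items. Applied to i.i.d.\ arrivals, the algorithm improves both stochastic theorems of~\cite{KMS25} in the ratio, in the assumption on the smallest type probability $\pmin$, and in the failure probability (Corollary~\ref{cor:main}). Two further algorithms drop the assumption on $\pmin$, at the price of a larger failure probability. Table~\ref{tab:results} compares the results.

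\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
Result & Distribution & Assumption on $\pmin$ & Ratio & Failure probability\\
\hline
\cite[Thm.~3.4]{KMS25} & known & $\omega(kn^{\epsilon-1/2})$ & $\frac12-o(1)$ & $o(\exp(-n^{1.5\epsilon}))$\\
\cite[Thm.~3.5]{KMS25} & unknown & $\omega(kn^{-2(1-c)/9})$ & $\frac12-o(1)$ & $o(\exp(-n^{c/2}))$\\
\hline
Corollary~\ref{cor:main} & unknown & $\ge 500k^3/n$ & $\frac23$ & $k\exp(-n\pmin/8)$\\
Theorem~\ref{thm:known} & known & none & $\frac23$ & $O(k^5\log^2n/n)$\\
Theorem~\ref{thm:unknown} & unknown & none & $\frac23$ & $O(k^2n^{-1/6}\log n)$\\
\hline
\end{tabular}
\caption{Guarantees for i.i.d.\ arrivals from $k$ known types. Here $0<\epsilon<1/2$ and $0<c<0.1$ are constants.}\label{tab:results}
\end{table}

We also show that, already for seven types, the exponent $n\pmin$ in Corollary~\ref{cor:main} has the right order, and the dependence on $n$ in Theorem~\ref{thm:known} is optimal up to logarithmic factors (Theorem~\ref{thm:tight}).

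\paragraph{Other Related Work.}
We describe the closest results and the sources of the techniques we use.

\medskip\noindent\textit{Online agent arrivals.}
For unrestricted adversarial arrivals, \cite{KMS25} placed the optimal ratio between $1/k$ and $O(1/\sqrt k)$, and Zhou~\cite{Zho26} showed that it is $(1+o(1))/\sqrt k$. Zhou also obtained $36/53>2/3$ for two types, so the barrier of Example~\ref{ex:barrier} does not apply to every small $k$. Chawla et al.~\cite{CHK26} assume no knowledge of the valuations. Against an oblivious adversary, they give all submodular agents $1/24$ of their MMS with probability at least $0.4$. Li et al.~\cite{LLMW26} study agent arrivals for chores. We know of no earlier improvement of the stochastic ratio $1/2$ for general $k$.

\medskip\noindent\textit{Offline MMS.}
Huang and Zhou~\cite{HZ25} proved the ratio $7/9$ for all $n$. Feige and Grinberg~\cite{FG26} and Lin et al.~\cite{LLT26} proved $1-o(1)$ for large $n$. The argument of~\cite{LLT26} distinguishes instances with spare capacity from instances in which agents largely agree, and it trims small items from MMS bundles. We use a dichotomy of the same kind, with an elementary proof specific to the ratio $2/3$.

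\medskip\noindent\textit{Techniques.}
From~\cite[Section~5.2]{KMS25} we take the idea of setting aside items that suit every type and letting one type absorb a small remainder. The thresholds $1/3$ and $2/3$, and bag-filling that starts from one larger item, are as in Garg, McGlaughlin and Taki~\cite{GMT19}. Rounding to a vertex is classical~\cite{BF81,LST90}; the way we alternate it with shrinking a fractional pool resembles the proof of the Steinitz lemma in~\cite{GS80}. Lemma~\ref{lem:rare} uses an exponential potential as in~\cite{Rag88}. Our negative examples cover all pairs of items by types, as do the adversarial examples of~\cite{KMS25,Zho26}.

\section{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$. For a weight function $\phi:M\to\mathbb R$ on the items and a vector $y\in\mathbb R^M$, let $\phi(y)=\sum_g\phi(g)y_g$. Sets of items are identified with their indicator vectors. All constants hidden in $O(\cdot)$ are absolute.

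\subsection{Problem Setting}

\begin{definition}[\textsc{OnlineKTypeFD} \cite{KMS25}]
An instance consists of a number $n$ of agents, a finite set $M$ of items, and nonnegative additive valuations $v_1,\dots,v_k$, all known in advance. Agents arrive one by one. Each reveals a type $i\in[k]$, meaning that her valuation is $v_i$, and at once receives a set of unallocated items, which she keeps. In the \emph{stochastic model}, the types are independent draws from a distribution $D=(p_1,\dots,p_k)$, and $\pmin=\min_ip_i$.
\end{definition}

We assume $n,k\ge2$, since the other cases are trivial.

\subsection{Fairness Notion}

The maximin share $\MMS_i$ of type $i$ is the maximum of $\min_b v_i(P_b)$ over all partitions $(P_1,\dots,P_n)$ of $M$. A run of an algorithm is \emph{$\alpha$-MMS} if, for every $i$, each agent of type $i$ receives value at least $\alpha\cdot\MMS_i$.

We use the standard normalization~\cite{AGST23}. A type with MMS zero is satisfied by anything, so we may replace its valuation by that of a type with positive MMS; if there is no such type, there is nothing to prove. Now fix an optimal partition for each type, and divide the value of each item by the value of its part. A bundle with new value $\alpha$ has original value at least $\alpha\cdot\MMS_i$. We may therefore assume that \emph{each type comes with a partition of $M$ into $n$ parts of value exactly $1$}. Type $i$ \emph{accepts} a bundle $B$ if $v_i(B)\ge2/3$, and an agent is \emph{served} if she gets a bundle that her type accepts.

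We need two standard facts. First, a binomial variable $X$ with mean $\mu$ satisfies the Chernoff bound $\Pr[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$ for $0<\delta<1$. Second, if $Ax=b$ consists of $t$ equations, then a vertex of $\{x\ge0:Ax=b\}$ has at most $t$ positive coordinates, and a vertex of $\{x\in[0,1]^N:Ax=b\}$ has at most $t$ fractional coordinates. A vertex of a nonempty rational polytope can be found in polynomial time.

\section{Technical Overview}

Apart from items that suit every type, the algorithm of~\cite{KMS25} absorbs the fluctuations of the type counts by preparing more bundles than there are agents. Below the ratio $1/2$, bag-filling leaves room for the extra bundles. Above $1/2$ there may be no room, for instance if there are $2n$ items of value $1/2$. We show that at the ratio $2/3$, room is lacking only when the types agree on almost all bundles.

\subsection{Adversarial Model with Frequent Types}

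\begin{theorem}\label{thm:adv}
There is a deterministic online algorithm for \textsc{OnlineKTypeFD} that is $\frac23$-MMS on every arrival sequence in which each of the $k$ types occurs at least $250k^3$ times. Given an MMS partition for each type, it runs in polynomial time.
\end{theorem}

The proof uses only the partitions into parts of value $1$, and not their optimality. With the approximation scheme of~\cite{Woe97} in place of exact partitions, the ratio $\frac23-\eta$ is therefore attained in polynomial time on the same sequences, for each fixed $\eta>0$.

\medskip\noindent\textbf{Algorithm and Analysis Idea.}
We first set aside single items and pairs that all types accept. Suppose $s$ agents must be served from the rest. If $s$ is small, agents of one type take all of it. Otherwise we proceed in three steps.

\smallskip\noindent\textit{Finding a surplus.}
If many MMS parts of a type consist of small items and at most one medium item, we can trim them and form extra bundles. If two types often disagree on which items are large or medium, we can form extra bundles by giving each item to the type that rates it higher. One of these must happen, so the rest contains $s+\Omega(s/k)$ disjoint bundles, each accepted by some type.

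\smallskip\noindent\textit{Sharing the surplus.}
We reserve $\Theta(k^3)$ of these bundles for agents who are certain to come. The reserved bundles form a representative sample from the viewpoint of every type. As a result, every type sees $\Omega(k^2)$ spare bundles in what remains.

\smallskip\noindent\textit{Spending the surplus.}
We show that $O(k^2)$ spare bundles suffice to serve an arbitrary sequence, however long. The procedure keeps a fractional account for each type and rounds all accounts again at every arrival, so that rounding errors do not accumulate.

\subsection{Stochastic Arrivals}

\begin{corollary}\label{cor:main}
In the stochastic model with $\pmin\ge500k^3/n$, the algorithm of Theorem~\ref{thm:adv}, which is not given $D$, is $\frac23$-MMS with probability at least $1-ke^{-n\pmin/8}$.
\end{corollary}

\begin{proof}
Type $i$ occurs at least $np_i/2\ge250k^3$ times, except with probability at most $e^{-np_i/8}$. Take a union bound.
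\end{proof}

For large $n$, this covers both stochastic theorems of~\cite{KMS25}. Their hypothesis for an unknown distribution is the case $\epsilon=(5+4c)/18$ of the hypothesis $\pmin=\omega(kn^{\epsilon-1/2})$. Since $\pmin\le1/k$, the latter forces $k^2=o(\sqrt n)$, and hence $n\pmin=\omega(kn^{1/2+\epsilon})=\omega(k^3)$. Our failure probability in this range is $\exp(-\omega(n^{1/2+\epsilon}))$.

The next two theorems allow arbitrarily rare types.

\begin{theorem}\label{thm:known}
In the stochastic model with an arbitrary known distribution, there is a deterministic algorithm that is $\frac23$-MMS with probability $1-O(k^5\log^2n/n)$.
\end{theorem}

\begin{theorem}\label{thm:unknown}
In the stochastic model with an arbitrary unknown distribution, there is a randomized algorithm that is $\frac23$-MMS with probability $1-O(k^2n^{-1/6}\log n)$.
\end{theorem}

\noindent\textbf{Algorithm and Analysis Idea.}
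We look for a surplus among the frequent types only. If it is large, it pays for the rare types as well. If it is small, the frequent types agree on almost all bundles. We then give each rare agent a bundle that costs them at most one of these, and the main risk is that a rare agent arrives very near the end. When $D$ is unknown, the types of the first $\lceil n^{1/6}\rceil$ agents play the role of the frequent types.

\medskip\noindent\textbf{Lower bounds.}
The following holds for randomized algorithms that know $D$.

\begin{theorem}\label{thm:tight}
Let $n$ be even.
\begin{enumerate}
\item[(a)] There is an instance with six equally likely types on which, for every $\alpha>2/3$, every online algorithm fails to be $\alpha$-MMS with probability at least $1/6$.
\item[(b)] For every $0<p\le1/12$ there is an instance with seven types and $\pmin=p$ on which, for every $\alpha>1/2$, every online algorithm fails to be $\alpha$-MMS with probability at least $pe^{-9np}$.
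\end{enumerate}
\end{theorem}

Part (a) extends to any $k>6$ by splitting the probability of one type among copies of it. In part (b), the bound is at least $e^{-10np}$ when $np\ge\ln n$, and it is $\Omega(1/n)$ when $p=1/n$.

\section{Adversarial Arrival of Agents with Frequent Types}\label{sec:adv}

In this section we prove Theorem~\ref{thm:adv}. For the rest of the paper, let
\[
\ell=250k^3,\qquad W=k(6k+2).
\]

\subsection{Notation Used in the Analysis}\label{sec:weights}

\noindent\textit{Marked items and flexible parts.}
Fix a type $i$, and treat each of its $n$ parts as follows.
\begin{itemize}
\item If the part has an item of value at least $2/3$, mark one such item $g$ and put $u_i(g)=1$.
\item Otherwise, if it has two items of value at least $1/3$, mark two such items and put $u_i(g)=1/2$ for both.
\item Otherwise call the part \emph{flexible}. One most valuable item of the part is its \emph{head}, and the others are \emph{fillers}. Heads are worth less than $2/3$ and fillers less than $1/3$.
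\end{itemize}
Put $u_i(g)=0$ for unmarked items. If $d_i$ is the number of flexible parts, then $u_i(M)=n-d_i$.

A \emph{rigid bundle} of type $i$ is a set of marked items of total $u_i$-weight exactly $1$. Its items need not come from the same part. Type $i$ accepts all its rigid bundles, and any set $S$ contains $\lfloor u_i(S)\rfloor\ge u_i(S)-1/2$ disjoint ones. A \emph{unit} of type $i$ is a rigid bundle or a flexible part.

\medskip\noindent\textit{Capacity.}
Let $h_i$ be the indicator function of the heads. Let $f_i(g)=3v_i(g)-2h_i(g)$ for items in flexible parts, and $f_i(g)=0$ for all other items. The \emph{capacity} of a vector $y$ for type $i$ is
\[
c_i(y)=u_i(y)+\min\{h_i(y),f_i(y)\}.
\]
Each flexible part $P$ has $h_i(P)=f_i(P)=1$, so $c_i(M)=n$. The function $c_i$ is positively homogeneous and superadditive. The values $u_i(g),h_i(g),f_i(g)$ are all at most $1$, and every item has $u_i(g)=0$ or $h_i(g)=f_i(g)=0$. Hence
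\begin{equation}\label{eq:lipschitz}
\text{setting one coordinate of $y\in[0,1]^M$ to zero lowers $c_i(y)$ by at most $1$.}
\end{equation}
We write $\Phi$ for the list of the $3k$ functions $u_i,h_i,f_i$, $i\in[k]$.

\medskip\noindent\textit{Common items.}
For a nonempty set $F$ of types, we define $U$, $u$ and $s$ as follows. The set $U$ consists of the items $g$ for which $u_i(g)$ is positive and the same for all $i\in F$, except that if an odd number of these items have weight $1/2$, we leave out one item of weight $1/2$. The function $u$ equals the common weight on $U$ and is zero elsewhere. Then $u(U)$ is an integer, and we put $s=n-u(U)$.

A \emph{common bundle} is a subset of $U$ of $u$-weight exactly $1$. All types in $F$ accept it. The set $U$ splits into $n-s$ common bundles, and every set of $u$-weight at least $1$ contains one. For $i\in F$, the flexible parts of $i$ avoid $U$, and $u_i(M\setminus U)=s-d_i$. Therefore, for every $i\in F$,
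\begin{equation}\label{eq:residual}
c_i(M\setminus U)=s,\quad\text{and $M\setminus U$ contains $s$ disjoint units of type $i$.}
\end{equation}

\noindent\textit{Surplus.}
For types $i$ and $j$, possibly equal, put
\[
\sigma_{ij}=\max\Bigl\{\lfloor d_i/4\rfloor,\ \Bigl\lceil\sum_{g\in M}\max\{u_i(g),u_j(g)\}\Bigr\rceil-n-1\Bigr\}.
\]
The \emph{surplus} of $F$ is the nonnegative integer $\sigma=\max_{i,j\in F}\sigma_{ij}$.

\subsection{A $\frac23$-MMS Algorithm}

The algorithm rests on three lemmas, one for each step of the overview. They are proved in Sections~\ref{sec:surplus}--\ref{sec:accounts}. A bundle is \emph{labelled} $i$ if it is designated for type $i$ and accepted by that type.

\begin{lemma}[Surplus]\label{lem:surplus}
Let $F$ be a nonempty set of types, with $U,s,\sigma$ as above.
\begin{enumerate}
\item[(a)] For all $i,j\in F$, the set $M\setminus U$ contains $s+\sigma_{ij}$ disjoint bundles, each labelled $i$ or $j$. Together with the common bundles, these give $n+\sigma_{ij}$ such bundles in $M$.
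\item[(b)] $s\le20k(\sigma+1)$.
\item[(c)] If $s\ge\ell$ and $\gamma=\ell/(s+\sigma)$, then $\gamma\sigma\ge W+6k+2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Given $G\subseteq M$, a family of $N$ disjoint subsets of $G$, and $\gamma\in[0,1]$, one can find a subfamily $\Q$ and a vector $y\in[0,1]^M$ supported on $G\setminus\bigcup\Q$ such that
\[
\gamma N-3k-1\le|\Q|\le\gamma N
\qquad\text{and}\qquad
\phi(y)=(1-\gamma)\phi(G)\ \text{ for all }\phi\in\Phi.
\]
\end{lemma}

\begin{lemma}[Accounts]\label{lem:accounts}
Let $r\ge0$ be an integer, and let $y\in[0,1]^M$ satisfy $c_i(y)\ge r+W$ for all $i\in[k]$. Then a deterministic online procedure serves any sequence of at most $r$ agents, using only items in the support of $y$.
\end{lemma}

\begin{algo}\label{alg:main}
Compute $U,s,\sigma$ for $F=[k]$, and split $U$ into $n-s$ common bundles.
\begin{enumerate}
\item If $s\le\ell$, let $\Q$ consist of $s$ disjoint units of type $1$ in $M\setminus U$, all labelled $1$.
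\item If $s>\ell$, take $s+\sigma$ labelled bundles in $M\setminus U$ from Lemma~\ref{lem:surplus}(a). Apply Lemma~\ref{lem:sample} to them, with $G=M\setminus U$ and $\gamma=\ell/(s+\sigma)$, to obtain $\Q$ and $y$.
\item Give each arriving agent an unused bundle of $\Q$ labelled with her type, if there is one. Failing that, give her an unused common bundle. Failing that, pass her to the procedure of Lemma~\ref{lem:accounts}, run with $y$ and $r=s-|\Q|$.
\end{enumerate}
\end{algo}

Here and below, an agent for whom the prescribed step is impossible receives nothing.

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
In both cases $|\Q|\le\ell$. Every type occurs at least $\ell$ times, so all bundles of $\Q$ are eventually taken. Of the other $n-|\Q|$ agents, the first $n-s$ receive common bundles. This leaves exactly $s-|\Q|$ agents for the last option of Step~3.

If $s\le\ell$, this number is zero. If $s>\ell$, then by~\eqref{eq:residual}, Lemma~\ref{lem:sample} and Lemma~\ref{lem:surplus}(c), every type $i$ has
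\[
c_i(y)=(1-\gamma)s=s-\ell+\gamma\sigma\ \ge\ s-|\Q|-3k-1+\gamma\sigma\ \ge\ s-|\Q|+W.
\]
So Lemma~\ref{lem:accounts} serves these agents. The constructions in the three lemmas take polynomial time, as their proofs show.
\end{proof}

\subsection{Finding a Surplus}\label{sec:surplus}

\begin{proof}[Proof of Lemma~\ref{lem:surplus}]
(a) We give one construction for each term in the definition of $\sigma_{ij}$.

In a flexible part of type $i$, the fillers are worth more than $1/3$ in total and less than $1/3$ each. So some set of them has value in $[1/6,1/3)$: take a single filler worth at least $1/6$ if there is one, and otherwise collect fillers until their value first reaches $1/6$. The part is still accepted after this set is removed, and any four removed sets together are accepted. With the $s-d_i$ rigid bundles in $M\setminus U$, this gives $s+\lfloor d_i/4\rfloor$ bundles labelled $i$.

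For the second term, let $S_i=\{g\in M\setminus U:u_i(g)\ge u_j(g)\}$, and let $S_j$ be the rest of $M\setminus U$. Form rigid bundles of type $i$ from $S_i$ and of type $j$ from $S_j$. Their number is an integer that is at least
\[
u_i(S_i)+u_j(S_j)-1=\sum_{g\in M}\max\{u_i(g),u_j(g)\}-(n-s)-1.
\]

(b) For all $i,j\in F$, the definition of $\sigma$ gives $d_i\le4\sigma+3$ and
\[
\sum_{g\in M}|u_i(g)-u_j(g)|=2\Bigl(\sum_{g\in M}\max\{u_i(g),u_j(g)\}-n\Bigr)+d_i+d_j\le10\sigma+8.
\]
Fix $i\in F$, and consider the items outside $U$ that are marked by $i$. With at most one exception, each has $|u_i(g)-u_j(g)|\ge1/2$ for some $j\in F\setminus\{i\}$. So there are at most $1+(k-1)(20\sigma+16)$ of them, and
\[
s=d_i+u_i(M\setminus U)\le4\sigma+4+(k-1)(20\sigma+16)\le20k(\sigma+1).
\]

(c) Since $s\ge\ell\ge420k$, part (b) gives $\sigma\ge s/(20k)-1\ge s/(21k)$. Using $k\ge2$,
\[
\gamma\sigma=\frac{\ell\sigma}{s+\sigma}\ge\frac{250k^3}{21k+1}\ge11k^2\ge6k^2+8k+2=W+6k+2.\qedhere
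\]
\end{proof}

\subsection{Sharing the Surplus}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Call the given sets $B_1,\dots,B_N$. Consider the polytope of all $z\in[0,1]^N$ with
\[
\sum_bz_b=\gamma N,\qquad\sum_bz_b\,\phi(B_b)=\gamma\sum_b\phi(B_b)\quad(\phi\in\Phi).
\]
It contains $(\gamma,\dots,\gamma)$, so it has a vertex $z$, with at most $3k+1$ fractional coordinates. The family $\Q=\{B_b:z_b=1\}$ has the stated size. Put $y_g=1-z_b$ for $g\in B_b$, put $y_g=1-\gamma$ on the rest of $G$, and put $y_g=0$ outside $G$. Then $y$ vanishes on $\bigcup\Q$, and the equations give $\phi(y)=(1-\gamma)\phi(G)$.
\end{proof}

\subsection{Spending the Surplus}\label{sec:accounts}

We first show that an agent can be served at a cost of at most one to her own capacity.

\begin{claim}\label{cl:extract}
If $S\subseteq M$ has $c_i(S)\ge3$, then $S$ contains a bundle $B$, accepted by type $i$, such that $c_i(x-B)\ge c_i(x)-1$ for every vector $x$.
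\end{claim}

\begin{proof}
If $u_i(S)\ge1$, take a rigid bundle. It has $u_i(B)=1$ and $h_i(B)=f_i(B)=0$.

Otherwise $h_i(S)\ge2$ and $f_i(S)\ge2$. Thus $S$ contains a head. Since $f_i$ is negative on heads, the fillers in $S$ are worth at least $2/3$. Start with one head, and add fillers until the value first reaches $2/3$. The resulting bundle has $v_i(B)<1$, because its last item is a filler. So $u_i(B)=0$, $h_i(B)=1$ and $f_i(B)=3v_i(B)-2<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accounts}]
Let $R$ be the set of unallocated items in the support of $y$. We maintain nonnegative vectors supported on $R$: a \emph{pool} $x^0$ and \emph{accounts} $x^1,\dots,x^k$.

\medskip\noindent\textbf{Invariant.} When $t$ of the $r$ agents are still to come, $\sum_{j=0}^kx^j_g\le1$ for all $g\in R$, and
\[
c_j(x^0)\ge t,\qquad c_j(x^j)\ge6k+2\qquad\text{for all }j\in[k].
\]
The invariant holds initially with $x^0=\frac r{r+W}\,y$ and $x^j=\frac{6k+2}{r+W}\,y$. Suppose $t\ge1$ and an agent of type $i$ arrives. We perform three operations.

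\smallskip\noindent\textit{Deposit.}
Move $x^0/t$ from the pool to account $i$. By homogeneity and superadditivity, we now have $c_j(x^0)\ge t-1$ for all $j$, and $c_i(x^i)\ge6k+3$.

\smallskip\noindent\textit{Round.}
Add a slack variable $x^*_g=1-\sum_{j=0}^kx^j_g$ for each $g\in R$. Consider all nonnegative values of the variables for which the variables of each item sum to $1$ and the following $6k$ quantities keep their current values:
\[
\phi(x^0)\quad(\phi\in\Phi),\qquad u_j(x^j),\ h_j(x^j),\ f_j(x^j)\quad(j\in[k]).
\]
This is a nonempty polytope, and we move to one of its vertices. The capacities in the invariant do not change. At most $|R|+6k$ variables are now positive, and each item has at least one positive variable. So all but at most $6k$ items have a single positive variable, which equals $1$.

\smallskip\noindent\textit{Withdraw.}
Let $S=\{g:x^i_g=1\}$. It arises from $x^i$ by setting at most $6k$ coordinates to zero, so $c_i(S)\ge3$ by~\eqref{eq:lipschitz}. Give the agent the bundle $B\subseteq S$ of Claim~\ref{cl:extract}, and remove $B$ from $R$ and from $x^i$. The pool and the other accounts vanish on $B$, and $c_i(x^i)$ is still at least $6k+2$. The invariant therefore holds for $t-1$.

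\smallskip
For the running time, note that each of the $6k$ preserved quantities is an integer multiple of $\phi(y)/(r+W)$ for the relevant $\phi$, with multiplier at most $r+W$, minus the $\phi$-weight of a set of items. So all the linear programs have polynomial bit size.
\end{proof}

\section{Stochastic Arrival of Agents with Known Distribution}\label{sec:known}

In this section we prove Theorems~\ref{thm:known} and~\ref{thm:tight}. The main addition is a way to serve rare types when the frequent types have little surplus. We state it in a form that also applies in Section~\ref{sec:unknown}.

\subsection{Serving Rare Types}

Let $w_i=u_i+(f_i+2h_i)/3$. This weight equals $u_i$ on marked items, $v_i$ on flexible parts, and zero elsewhere. Thus $w_i\ge0$ and $w_i(M)=n$, and every unit of type $i$ has $w_i$-weight $1$. Units tolerate small losses:
\begin{equation}\label{eq:robust}
\text{if $B$ is a unit of type $i$ and $w_i(B\cap X)\le1/3$, then type $i$ accepts $B\setminus X$.}
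\end{equation}
Indeed, a rigid bundle then loses no item, and a flexible part keeps value at least $2/3$. The \emph{core} of a part is the whole part if it is flexible, and its set of marked items otherwise. The $n$ cores of a type are disjoint units of that type.

\begin{lemma}[Rare types]\label{lem:rare}
Let $F$ be a nonempty set of types, with $U,u,s$ as in Section~\ref{sec:weights}, and suppose $s+k\le n/(1000\ln n)$. Let $a\in F$, and let $Y_1,\dots,Y_s$ be disjoint units of type $a$ in $M\setminus U$. Suppose that the first $T\le n/2$ agents have received only items from a set $X$ with
\[
u(X)\le T,\qquad w_j(X)\le n/100\ \ (j\in[k]),\qquad w_a(X\cap Y_b)\le1/6\ \ (b\in[s]).
\]
Let the remaining $n-T$ types be independent draws from $D$. Then a deterministic procedure, which is not given $D$, serves all the remaining agents except with probability at most
\[
O(\rho k\log n)+1/n+\pi.
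\]
Here $\rho=\sum_{j\notin F}p_j$, and $\pi$ is the probability that type $a$ occurs fewer than $s$ times in positions $T+1,\dots,\lfloor n/2\rfloor$.
\end{lemma}

The procedure prepares bundles for the rare types by means of the following claim.

\begin{claim}\label{cl:reserve}
Under the hypotheses of Lemma~\ref{lem:rare}, take any list of at most $n/1400$ types, with repetitions allowed. Then $M\setminus X$ contains the following bundles, all pairwise disjoint: for each entry of the list, a bundle of $u$-weight at most $1$ accepted by that type; and for each $b\in[s]$, a bundle $Y'_b\subseteq Y_b$ accepted by type $a$.
\end{claim}

\begin{proof}
Consider the $s+k$ nonnegative additive functions $\psi(S)=w_a(S\cap Y_b)$, $b\in[s]$, and $\psi(S)=w_j(S)/n$, $j\in[k]$. Each has $\psi(M)=1$. Let $\theta=1/(100\ln n)$. We choose one core for each entry in turn, so that the union $Z$ of the first $t$ chosen cores satisfies
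\[
\Psi(Z):=\sum_\psi e^{\psi(Z)/\theta}\le(s+k)\,e^{14t/(\theta n)}.
\]
This holds for $t=0$. For $t\le n/1400$, it implies
\begin{equation}\label{eq:smallload}
\psi(Z)\le\theta\ln(s+k)+14t/n\le1/50\qquad\text{for every }\psi.
\end{equation}

Let the next entry be $j$. We exclude three kinds of cores $B$ of type $j$.
\begin{itemize}
\item Those with $u(B)>1$. They have $u(B)\ge3/2$, and $u(M)\le n$, so there are at most $2n/3$.
\item Those with $\psi(B)>\theta$ for some $\psi$. There are at most $(s+k)/\theta\le n/10$.
\item Those with $w_j(B\cap(X\cup Z))>1/3$. Since $w_j(X\cup Z)\le n/100+n/50$, there are at most $9n/100$.
\end{itemize}
At least $n/8$ cores remain. A uniformly random one has $\E\,\psi(B)\le8/n$ for every $\psi$. Since $e^x\le1+(e-1)x$ on $[0,1]$,
\[
\E\,\Psi(Z\cup B)\le\Psi(Z)\Bigl(1+\frac{8(e-1)}{\theta n}\Bigr)\le\Psi(Z)\,e^{14/(\theta n)}.
\]
So some remaining core $B$ preserves the bound on $\Psi$. We choose it, and let the bundle of this entry be $B\setminus(X\cup Z)$. Type $j$ accepts it by~\eqref{eq:robust}.

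At the end, put $Y'_b=Y_b\setminus(X\cup Z)$. By~\eqref{eq:smallload}, $Y_b$ loses $w_a$-weight at most $1/6+1/50<1/3$, so type $a$ accepts $Y'_b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Call an agent \emph{rare} if her type is outside $F$. Let $A=\lceil2\log_2n\rceil$ and $H=1400kA$. Cut the remaining positions into windows of length $H$, counting from the end, so that only the earliest window may be shorter. For each window except the last, and each type outside $F$, reserve $A$ bundles. This makes at most $kAn/H=n/1400$ bundles, so Claim~\ref{cl:reserve} supplies them together with $Y'_1,\dots,Y'_s$. Agents are served as follows.
\begin{itemize}
\item A rare agent gets a bundle reserved for her type and window.
\item The first $s$ agents of type $a$ after position $T$ get $Y'_1,\dots,Y'_s$.
\item Any other agent gets a common bundle made of unallocated items of $U\setminus X$ that are not reserved for the current window or a later one.
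\end{itemize}

Suppose that the last window has no rare agent, that no window has more than $A$ rare agents, and that type $a$ occurs at least $s$ times in positions $T+1,\dots,\lfloor n/2\rfloor$. Then the first two rules can always be followed.

Consider an agent who falls under the third rule. Say that $r$ agents remain, including her, and that $s'$ of the bundles $Y'_b$ are still unused. The $s-s'$ used ones have $u$-weight zero. Every other bundle given after position $T$ has $u$-weight at most $1$, and $u(X)\le T$. So the unallocated items of $U\setminus X$ have $u$-weight at least
\[
(n-s)-\bigl(n-r-(s-s')\bigr)=r-s'.
\]
The bundles reserved for the current and later windows have total $u$-weight at most $kA\lfloor(r-1)/H\rfloor\le(r-1)/1400$. The weight available to the agent is therefore at least
\[
r-s'-(r-1)/1400.
\]
This is at least $1$ if $s'=0$. If $s'>0$, then $r>n/2$; the hypothesis on $s+k$ gives $n>1000$ and $s'\le n/1000$, so it is again at least $1$. In both cases a common bundle is available.

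It remains to bound the probability that one of the two assumptions on rare agents fails. The last window contains a rare agent with probability at most $\rho H$. If $\rho H\le1/2$, some window contains $A$ or more rare agents with probability at most $n(\rho H)^A\le1/n$. So $2\rho H+1/n$ is an upper bound, and it holds trivially if $\rho H>1/2$.
\end{proof}

\subsection{A $\frac23$-MMS Algorithm for Every Known Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
We may assume $n\ge Ck^5\ln^2n$ for a large absolute constant $C$, since otherwise the statement is vacuous. Let type $1$ be the most likely type, and put
\[
L=2\ell+16\ln n,\qquad F=\{i:np_i\ge L\}.
\]
Then $1\in F$, because $np_1\ge n/k\ge L$. Let $U,s,\sigma$ be defined for this $F$. The algorithm depends on $s$.

\medskip\noindent\textbf{Case 1: $s\ge4k\ell$.}
Let $\gamma=\ell/(s+\sigma)\le1/(4k)$. Apply Lemma~\ref{lem:sample} twice with this $\gamma$: once to $s+\sigma$ labelled bundles in $G=M\setminus U$ from Lemma~\ref{lem:surplus}(a), and once to $n-s$ common bundles in $G=U$, labelled $1$. Let $\Q$ be the union of the two subfamilies, and let $y$ be the sum of the two vectors. Then $|\Q|\ge\gamma(n+\sigma)-6k-2$, and $\phi(y)=(1-\gamma)\phi(M)$ for all $\phi\in\Phi$. By Lemma~\ref{lem:surplus}(c), every type $i\in[k]$, in $F$ or not, has
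\[
c_i(y)=(1-\gamma)n\ge n-|\Q|+\gamma\sigma-6k-2\ge n-|\Q|+W.
\]
Give each agent an unused bundle of $\Q$ labelled with her type if possible, and otherwise pass her to the procedure of Lemma~\ref{lem:accounts} with $r=n-|\Q|$. Everyone is served provided all of $\Q$ is taken.

All labels lie in $F$. At most $\ell$ bundles have a label other than $1$, and $|\Q|\le\ell+n/(4k)\le n/(2k)$. So all of $\Q$ is taken if each $i\in F$ occurs at least $np_i/2$ times. This fails with probability at most $ke^{-L/8}\le1/n$.

\medskip\noindent\textbf{Case 2: $s<4k\ell$.}
Our assumption on $n$ gives $s+k\le n/(1000\ln n)$. Apply Lemma~\ref{lem:rare} with $a=1$, $T=0$, $X=\emptyset$, and the units from~\eqref{eq:residual}. The expected number of agents of type $1$ in the first $\lfloor n/2\rfloor$ positions is at least $\lfloor n/2\rfloor/k\ge2s+8\ln n$, so $\pi\le1/n$. Also $\rho\le kL/n$. The failure probability is thus $O(k^2L\log n/n)=O(k^5\log^2n/n)$.
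\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Part (a) is Example~\ref{ex:barrier}. The argument there covers randomized algorithms, since the last type is independent of the earlier types and of the algorithm's random choices.

For (b), take again $2n$ items in four classes of size $n/2$. One type, of probability $1-6p$, values every item at $1/2$. For each pair of classes there is a type of probability $p$ that values the items of these two classes at $0$ and the other $n$ items at $1$. All seven types have MMS $1$.

With probability $(1-6p)^{n-1}$, the first $n-1$ agents all have the first type. Then either one of them gets value at most $1/2$, or at most two items remain. In the second case one of the other six types values the remaining items at zero, and the last agent has this type with probability $p$. The failure probability is therefore at least $p(1-6p)^{n-1}\ge pe^{-9np}$, where we used $1-x\ge e^{-3x/2}$ for $0\le x\le1/2$.
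\end{proof}

\section{Stochastic Arrival of Agents with Unknown Distribution}\label{sec:unknown}

In this section we prove Theorem~\ref{thm:unknown}. The first agents must be served before we know which of the two cases above applies. We give them random cores, which are unlikely to harm either plan.

\subsection{Parameters and Algorithm}

We may assume that $n$ exceeds a large absolute constant and that $k\le n^{1/12}$, since otherwise the statement is vacuous. Put
\[
T=\lceil n^{1/6}\rceil,\qquad\gamma=T^{-2},\qquad\sigma_0=\lceil\gamma n/(20k)\rceil.
\]
Then $\gamma n=\Theta(n^{2/3})$ and $\gamma\sigma_0=\Omega(n^{1/3}/k)=\Omega(n^{1/4})$, whereas $W=O(n^{1/6})$. Hence
\begin{equation}\label{eq:params}
\gamma\sigma_0/2\ge W+3k+1,\qquad20k\sigma_0\le2\gamma n,\qquad2\gamma n+k\le\frac n{1000\ln n}.
\end{equation}
Call an ordered pair $(i,j)$ of types, possibly equal, \emph{rich} if $\sigma_{ij}\ge\sigma_0$.

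\begin{algo}\label{alg:unknown}\leavevmode
\begin{enumerate}
\item For each rich pair $(i,j)$, take $n+\sigma_0$ disjoint bundles labelled $i$ or $j$ from Lemma~\ref{lem:surplus}(a). Apply Lemma~\ref{lem:sample} to them, with $G=M$ and $\gamma$, to obtain $\Q_{ij}$ and $y^{ij}$. Let $V$ be the union of all bundles in all the families $\Q_{ij}$.
\item For $t=1,\dots,T$, draw an independent uniformly random core $C_t$ of the type of agent $t$, and give her $C_t\setminus(V\cup C_1\cup\dots\cup C_{t-1})$. Let $X=C_1\cup\dots\cup C_T$, and let $F$ be the set of types of these agents.
\item If there is a rich pair with $i,j\in F$, fix one. Let $y$ be $y^{ij}$ with its coordinates in $X$ set to zero. Give each later agent an unused bundle of $\Q_{ij}$ labelled with her type if possible. Otherwise pass her to the procedure of Lemma~\ref{lem:accounts}, run with $y$ and $r=n-|\Q_{ij}|$.
\item If there is no such pair, serve the later agents by Lemma~\ref{lem:rare}. Here $a$ is the type of the first agent, and $Y_1,\dots,Y_s$ are units from~\eqref{eq:residual}, chosen as a function of $F$ and $a$ only.
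\end{enumerate}
\end{algo}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We bound the failure probability of each stage.

\medskip\noindent\textit{The observed types.}
The probability that $F$ contains a type with $p_i<8\gamma$ is at most $8k\gamma T=8k/T$. A type with $p_i\ge8\gamma$ is expected to occur at least $3\gamma n$ times in positions $T+1,\dots,\lfloor n/2\rfloor$. So, except with probability $8k/T+ke^{-\Omega(\gamma n)}=O(k/T)$,
\begin{equation}\label{eq:recur}
\text{every type in $F$ occurs at least $2\gamma n$ times in positions $T+1,\dots,\lfloor n/2\rfloor$.}
\end{equation}
The total probability $\rho$ of the types outside $F$ satisfies
\begin{equation}\label{eq:missing}
\E\,\rho=\sum_ip_i(1-p_i)^T\le k/T.
\end{equation}

In the estimates that concern the random cores, we condition on the types of the first $T$ agents. This fixes $F$, $a$ and the $Y_b$. Each item then lies in $C_t$ with probability at most $1/n$, so
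\begin{equation}\label{eq:spread}
\E\,\psi(X)\le\frac Tn\,\psi(M)\qquad\text{for every fixed nonnegative weight function }\psi.
\end{equation}

\medskip\noindent\textit{Step 2.}
For every type $\tau$, the nonnegative weight $w_\tau$ is a linear combination of functions in $\Phi$. So $w_\tau(y^{ij})=(1-\gamma)n$ for each rich pair. Since $y^{ij}$ vanishes on $\bigcup\Q_{ij}$, it follows that $w_\tau(\bigcup\Q_{ij})\le\gamma n$, and hence $w_\tau(V)\le k^2\gamma n$.

If agent $t$ has type $\tau$, the expected $w_\tau$-weight removed from $C_t$ is therefore at most
\[
\frac1n\,\E\,w_\tau(V\cup C_1\cup\dots\cup C_{t-1})\le k^2\gamma+\frac Tn.
\]
By~\eqref{eq:robust} and Markov's inequality, the first $T$ agents are all served except with probability at most $3T(k^2\gamma+T/n)=O(k^2/T)$.

\medskip\noindent\textit{Step 3.}
The bundles of $\Q_{ij}$ are intact, because Step~2 allocates no item of $V$. The support of $y$ avoids these bundles and all allocated items. Since $|\Q_{ij}|\le\gamma(n+\sigma_0)\le2\gamma n$, all of $\Q_{ij}$ is taken when~\eqref{eq:recur} holds. At most $n-|\Q_{ij}|$ agents are then passed to Lemma~\ref{lem:accounts}, and it remains to check its hypothesis.

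For a type $\tau$, let $\psi_\tau=h_\tau+3w_\tau$. Pointwise, $\psi_\tau\ge u_\tau+\max\{h_\tau,f_\tau\}$, so setting the coordinates in $X$ to zero lowers $c_\tau$ by at most $\psi_\tau(X)$. As $\psi_\tau(M)\le4n$, \eqref{eq:spread} gives $\E\,\psi_\tau(X)\le4T$. Thus $\psi_\tau(X)\le\gamma\sigma_0/2$ for all $\tau$, except with probability at most
\[
\frac{8kT}{\gamma\sigma_0}\le\frac{160k^2T^5}n=O(k^2/T).
\]
In that case, Lemma~\ref{lem:sample} and~\eqref{eq:params} give, for every $\tau\in[k]$,
\[
c_\tau(y)\ge(1-\gamma)n-\frac{\gamma\sigma_0}2\ge n-|\Q_{ij}|-3k-1+\frac{\gamma\sigma_0}2\ge n-|\Q_{ij}|+W.
\]

\medskip\noindent\textit{Step 4.}
Here the surplus of $F$ is at most $\sigma_0-1$. By Lemma~\ref{lem:surplus}(b) and~\eqref{eq:params}, we have $s\le20k\sigma_0\le2\gamma n$ and $s+k\le n/(1000\ln n)$. Each $C_t$ is a core of a type $\tau\in F$, so $u(C_t)\le u_\tau(C_t)\le1$, and hence $u(X)\le T$. By~\eqref{eq:spread} and Markov's inequality, the other two hypotheses of Lemma~\ref{lem:rare} on $X$ fail with total probability at most
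\[
\frac{100kT}n+\frac{6sT}n=O(k/T).
\]
When they hold, we condition on the cores as well and apply Lemma~\ref{lem:rare}; the later types are still independent draws from $D$. Now average over the first $T$ types and the cores. Since $s\le2\gamma n$, the term $\pi$ contributes at most the probability that~\eqref{eq:recur} fails. By~\eqref{eq:missing}, the other terms contribute $O(k^2\log n/T)$.

\medskip
Summing over the stages, the failure probability is $O(k^2\log n/T)=O(k^2n^{-1/6}\log n)$.
\end{proof}

\section{Discussion}

For every fixed number $k\ge6$ of known types, the best MMS ratio that can be guaranteed with probability tending to one under i.i.d.\ arrivals is $2/3$, whether or not the distribution is known. The offline ratio tends to $1$, so the remaining third is the cost of deciding online. If every type occurs at least $250k^3$ times, the ratio $2/3$ is attainable even under an adversarial order.

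Several questions remain. All our positive results need $n$ to be polynomially larger than $k$. We do not know whether $2/3$ is attainable for an arbitrary number of types, or how far the threshold $250k^3$ can be lowered. For an unknown distribution and fixed $k\ge7$, the optimal failure probability is only known to lie between $\Omega(1/n)$ and $O(n^{-1/6}\log n)$. Finally, Example~\ref{ex:barrier} uses six types, and our results do not determine the optimal stochastic ratio for $2\le k\le5$.

\end{document}
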